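# Smooth sampling up to the reconstruction threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport disorder chaos rules out sampling by *smooth* algorithms, and in spin glasses it is predicted to begin at the reconstruction threshold. When that transition is discontinuous, the known smooth samplers stop short of it.

We show that smooth algorithms reach the threshold in the diluted $k$-spin model, for every $k\ge3$ and every average degree. The same holds for every soft random constraint satisfaction problem with a pairwise uniform weight function. Throughout the non-reconstruction regime, (1) a smooth, linear-time algorithm samples in Wasserstein distance, and (2) every distribution within relative entropy $o(n)$ of the Gibbs measure is close to it in Wasserstein distance. In particular there is no disorder chaos, even under adversarial perturbations. Together with a known lower bound, this places the threshold for smooth sampling in the $k$-spin model at $\beta=(1+o_k(1))\sqrt{2\ln k/d}$.

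## 1 Introduction

Consider a random system of $dn/k$ parity constraints on $n$ variables, each involving $k$ of them. Weighting each assignment by how well it satisfies the system gives the *diluted $k$-spin model* at inverse temperature $\beta$,
$$\mu_I(x)\propto\exp\Big(\beta\sum_a J_a\prod_{v\in a}x_v\Big),\qquad x\in\{\pm1\}^n .$$
Physicists predict that sampling from $\mu_I$ is easy until the *dynamical* or *reconstruction* threshold $\beta_{\rm rec}$, where the measure abruptly shatters into distant clusters [MM06].

Much of the evidence for hardness comes from *transport disorder chaos*, introduced by El Alaoui, Montanari and Sellke [AMS22]. If resampling a small fraction of the instance moves $\mu_I$ far in Wasserstein distance, then no algorithm whose output depends smoothly on the instance can sample. Zhou, Shutty, Sellke and Jordan [ZSSJ26] proved such a lower bound for the diluted $k$-spin model, starting asymptotically at $\beta_{\rm rec}$.

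Ma and Schramm [MS25] showed that this evidence must be read with care. The hardcore model on $G(n,1/2)$ has disorder chaos, yet Glauber dynamics samples from it in Wasserstein distance. Efficient sampling and absence of chaos are therefore separate questions.

The first question has seen rapid progress. Galanis and Zhang [GZ26a, GZ26b] sample colorings and independent sets of sparse random graphs up to the reconstruction threshold, and further work treats general spin systems and random $k$-SAT [SA26, SAT26a, SAT26b]. These algorithms are accurate in total variation, but as far as we know they carry no smoothness guarantee. By the example of [MS25], their existence does not exclude chaos.

The second question has lagged behind. The smooth samplers of [AMS22, AMS23] use stochastic localization, which is predicted to fail strictly before a discontinuous dynamical transition [GDKZ24]. For diluted $k$-spin models, Efthymiou's update rule [Eft20] requires disagreements to spread subcritically, which means $d(k-1)\tanh\beta<1$.

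We ask whether disorder chaos is the true limit of smooth algorithms, or whether they fail earlier for some other reason. We show that they succeed all the way to $\beta_{\rm rec}$. To our knowledge, this is the first smooth sampler to reach a discontinuous dynamical transition at positive temperature.

### 1.1 Results

Fix $k\ge3$, $d>0$, and a positive function $\psi$ on $\{\pm1\}^k$ that is *pairwise uniform*, meaning that
$$\psi(x)=1+\sum_{|S|\ge3}\hat\psi(S)\prod_{i\in S}x_i .$$
An instance $I$ consists of $M=\lfloor dn/k\rfloor$ independent clauses. Clause $j$ has a uniform tuple $a_j$ of $k$ distinct vertices of $[n]$ and uniform *literals* $J_j\in\{\pm1\}^k$. With $\circ$ denoting the entrywise product, put
$$Z=2^{-n}\sum_x\prod_j\psi(J_j\circ x_{a_j}),\qquad \mu_I(x)=\frac{2^{-n}}{Z}\prod_j\psi(J_j\circ x_{a_j}).$$
The $k$-spin model is the case $\psi=1+\theta x_1\cdots x_k$ with $\theta=\tanh\beta$. Another example is $\psi\propto e^{\beta P}$, for any Boolean predicate $P$ with no Fourier weight in degrees one and two. We write $I^s$ for the instance obtained by resampling each clause independently with probability $s$.

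**Definition 1.1 (Transport distance).** Let $\mathrm{ham}$ denote Hamming distance. $W(\mu,\nu)$ is the minimum of $\frac1n\mathbb E\,\mathrm{ham}(X,Y)$ over couplings of $X\sim\mu$ and $Y\sim\nu$. The normalized $2$-Wasserstein distance of [MS25] equals $2\sqrt W$.

**Definition 1.2 (Non-reconstruction).** In the *broadcast tree*, each vertex has $\mathrm{Poisson}(d)$ child clauses. Each of these holds its parent in a uniform position, together with $k-1$ new vertices. The spins $\sigma_v$ are i.i.d. uniform, and clause $a$ receives literals $J$ with probability $2^{-k}\psi(J\circ\sigma_a)$. With $o$ the root, let
$$q_r=\mathbb E\Big[\mathbb E\big[\sigma_o\mid\text{tree, literals, spins at depth}\ge r\big]^2\Big].$$
*Non-reconstruction* holds if $q_r\to0$.

In the $k$-spin model, lowering $\beta$ amounts to adding noise to the literals. So there is a threshold $\beta_{\rm rec}(k,d)\le\infty$ with non-reconstruction below it and reconstruction above it.

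Our algorithm has one integer parameter $R$. Let $\mathcal A_R(I)$ be the law of its output.

**Theorem 1.3 (Smooth sampling).** *Assume non-reconstruction. Then*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb E\,W(\mathcal A_R(I),\mu_I)=0 .$$
*The algorithm runs in expected time $O_R(n)$. With its random seed fixed, resampling one clause changes $O_R(1)$ output coordinates in expectation. In particular, $\mathbb E\,W(\mathcal A_R(I),\mathcal A_R(I^s))=O_R(s)$.*

The algorithm inserts the clauses one at a time and repairs the assignment near each new clause. This scheme goes back to Efthymiou (see [Eft20]), and its analysis through non-reconstruction is due to Galanis and Zhang [GZ26a].

The new difficulty is that our repairs have bounded size. Each one leaves a small error, and the later repairs may amplify that error by a factor exponential in their size. We avoid this by splitting a repair into levels. A large repair is triggered only if *several* vertices of the new clause are correlated with distant spins. These vertices are essentially independent, so the vertices near an old error are seldom paired with one that can help trigger a repair. The amplification is then bounded *uniformly in $R$*.

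The same argument gives a strong form of the absence of chaos.

**Theorem 1.4 (No chaos before reconstruction).** *Assume non-reconstruction. For every $\varepsilon>0$ there is $c>0$ such that, with probability $1-e^{-\Omega(n)}$ over $I$, every distribution $\nu$ on $\{\pm1\}^n$ satisfies*
$$\mathrm{KL}(\nu\,\|\,\mu_I)\le cn\quad\Longrightarrow\quad W(\nu,\mu_I)\le\varepsilon .$$

Changing a small fraction of the clauses, even adversarially, costs little relative entropy. So does a small change in temperature or external field. None of these perturbations is chaotic. Applying the theorem to conditionings of $\mu_I$ also shows that every $1$-Lipschitz function is within $\varepsilon n$ of its mean outside a set of Gibbs mass $2e^{-cn}$.

For random perturbations the response is at most linear, and this property ends exactly at the threshold.

**Theorem 1.5 (Sharpness).**

1. *Under non-reconstruction, $\limsup_n\mathbb E\,W(\mu_I,\mu_{I^s})\le Cs$ for all $s$, where $C=C(\psi,d)$.*
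2. *If reconstruction holds and $\mathbb E\ln Z=o(n)$, then $\frac1s\liminf_n\mathbb E\,W(\mu_I,\mu_{I^s})\to\infty$ as $s\to0$.*

*In the $k$-spin model, the first case holds for all $\beta<\beta_{\rm rec}$, and the second holds at $\beta=\beta_{\rm rec}$ if this is finite.*

Following [ZSSJ26], call an algorithm *stable* if resampling one clause moves its output law by $o(1)$ in $W$. Their Theorem 2.6 concerns the $k$-spin model with $k\ge k_0(\varepsilon)$ and $d\ge k$. It states that no stable algorithm has expected error $o(1)$ when $(1+\varepsilon)\sqrt{2\ln k/d}\le\beta\le\sqrt{k/(2d)}$. We match the lower endpoint.

**Corollary 1.6.** *Let $\varepsilon\in(0,1)$, $k\ge k_1(\varepsilon)$ and $\beta\le(1-\varepsilon)\sqrt{2\ln k/d}$. A stable algorithm samples from the $k$-spin model with expected error $o(1)$ in $W$, in expected time $n^{1+o(1)}$.*

Finally, the algorithms $\mathcal A_R$ converge on the infinite tree. Which Gibbs measures on trees are factors of i.i.d. is a well-known question [Lyo17]. For the Ising model, Nam, Sly and Zhang [NSZ22] went beyond uniqueness using stochastic localization.

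**Corollary 1.7.** *Under non-reconstruction, the spins of the broadcast tree are a factor of i.i.d. That is, they can be generated by a measurable equivariant function of the tree, its literals, and i.i.d. labels on its vertices and clauses.*

### 1.2 Discussion and open problems

Ma and Schramm showed that disorder chaos need not stop general algorithms. Our results show that, for the algorithms it was designed to rule out, it gives the right threshold in the diluted $k$-spin model as $k\to\infty$.

For fixed $k$, our converse is weaker than chaos. Theorem 1.5 shows that the linear bound fails at $\beta_{\rm rec}$. We do not prove that $W(\mu_I,\mu_{I^s})$ stays bounded away from zero for every $\beta>\beta_{\rm rec}$.

We also do not treat the hardcore model or colorings. Pairwise uniformity makes $q_r$ decay doubly exponentially, and our coupling needs decay faster than the growth of the tree. When $q_r$ decays only exponentially, an $\ell_2$ version of the coupling seems necessary.

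By Theorem 1.4, *any* algorithm whose output has free energy within $o(n)$ of optimal is a Wasserstein sampler in this regime. It would be interesting to know whether the same is true in the dense $p$-spin model up to its dynamical threshold.

### Organization

Section 2 collects standard tools. Section 3 shows that the influence of distant spins decays very quickly. Section 4 defines the algorithm and proves that it is smooth. Section 5 proves Theorems 1.3 and 1.4 and Corollary 1.7. Section 6 proves Theorem 1.5 and Corollary 1.6.

## 2 Preliminaries

Constants $C$ depend only on $\psi$ and $d$, and may change from line to line. Terms $o(1)$ vanish as $n\to\infty$ with all other parameters fixed. Put $b=\ln(\max\psi/\min\psi)$, and extend $\psi$ multilinearly to $[-1,1]^k$.

We write $G=(a_1,\dots,a_M)$ for the hypergraph, $J$ for the list of literals, and $I_j$ for the first $j$ clauses of $I$. Vertices are adjacent if they share a clause, and $N_r(v)$ is the set of vertices within distance $r$ of $v$. Running times count real arithmetic operations.

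**Lemma 2.1** (see [BLM13]). *Let $\pi$ be a product measure. Suppose that changing coordinate $i$ changes $f$ by at most $c_i$, and let $\Gamma=\sum_ic_i^2$. Then for every $u\ge0$ and every law $\rho$,*
$$\pi(f\ge\mathbb E_\pi f+u)\le e^{-2u^2/\Gamma},\qquad|\mathbb E_\rho f-\mathbb E_\pi f|\le\sqrt{\Gamma\,\mathrm{KL}(\rho\|\pi)/2}.$$

These are the inequalities of McDiarmid and Marton. We also use the following consequence of data processing, valid for any laws $\rho,\pi$ and any event $\mathcal B$:
$$\rho(\mathcal B)\le\frac{\mathrm{KL}(\rho\|\pi)+\ln2}{\ln(1/\pi(\mathcal B))}.\tag{1}$$

In the *planted model*, $G$ is as before, $\sigma\in\{\pm1\}^n$ is uniform, and the literals are drawn as in Definition 1.2. The planted law of $I$ has density $Z$ with respect to the original, or *null*, law. Given $I$, the law of $\sigma$ is $\mu_I$.

We use two standard facts. Neighborhoods of fixed radius in $G$ have sizes with bounded moments. In the planted model, the neighborhoods of a fixed number of random vertices converge to independent broadcast trees.

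The next lemma is the planting argument of [ACO08].

**Lemma 2.2.** *Suppose $\mathbb E\ln Z=o(n)$. Let $I$ be null and $x\sim\mu_I$. The neighborhood of a random vertex or clause in $(I,x)$ has the same limit law as in the planted model.*

*Proof.* Let $f$ be the average, over vertices or clauses, of a bounded function of the radius-$r$ neighborhood. Given $G$, the planted model is generated by the independent variables $\sigma_v$ and $J_j\circ\sigma_{a_j}$, and $f$ has bounded differences with $\mathbb E\Gamma=O(1/n)$. So outside a set of hypergraphs of arbitrarily small probability, any fixed deviation of $f$ from its limit has planted probability $e^{-\Omega(n)}$ given $G$.

The null law of $(I,x)$ is $1/Z$ times the planted law. One clause changes $\ln Z$ by at most $b$, so $Z\ge e^{-o(n)}$ with high probability by Lemma 2.1. The deviation therefore has null probability $o(1)$. ∎

## 3 Properties of the model before reconstruction

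**Lemma 3.1.** *The quantity $q_r$ is nondecreasing in $d$, and $q_{r+1}\le Cq_r^2$. In the $k$-spin model, $q_{r+1}\le2d\theta^2q_r^{k-1}$.*

*Proof.* Deleting a clause is equivalent to hiding its literals, which gives the monotonicity.

If an observation of a uniform bit has posterior mean $y$, then its mutual information with the bit lies between $\frac12\mathbb Ey^2$ and $\mathbb Ey^2$. The branches below different child clauses of $o$ are independent given $\sigma_o$, so mutual information is subadditive over them. Hence $q_{r+1}\le2d\,\mathbb E\hat y^2$, where $\hat y$ is the posterior mean of $\sigma_o$ given one branch.

Let $y=(y_1,\dots,y_{k-1})$ be the posterior means of the children in that branch, each given its own subtree. They are independent, with $\mathbb Ey_i^2=q_r$. Listing the root's coordinate first,
$$\hat y=\frac{\psi(J\circ(1,y))-\psi(J\circ(-1,y))}{\psi(J\circ(1,y))+\psi(J\circ(-1,y))}.$$
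The denominator is at least $2\min\psi$. By pairwise uniformity, every monomial in the numerator has degree at least two in $y$. Thus $\mathbb E\hat y^2\le Cq_r^2$. In the $k$-spin model, $|\hat y|=\theta\prod_i|y_i|$. ∎

Degrees in $G$ are unbounded, so we index neighborhoods by volume.

**Definition 3.2 (Blocks).** Fix an instance and a *level* $\ell\ge0$. Let $r_\ell(v)$ be the largest $r\in\{0,\dots,\ell\}$ with $|N_{2r}(v)|\le2^\ell$. The *block* $B_\ell(v)$ consists of the vertices at distance less than $r_\ell(v)$ from $v$. Its *closure* is $\bar B_\ell(v)=N_{r_\ell(v)}(v)$. For a tuple $a$, let $B_\ell(a)$ and $\bar B_\ell(a)$ be the unions over $v\in a$.

Blocks increase with $\ell$, and $B_0(v)=\emptyset$. The closure contains $v$ and every clause that meets the block. Moreover,
$$|\bar B_\ell(v)|\le2^\ell\qquad\text{and}\qquad|\{u:v\in\bar B_\ell(u)\}|\le2^\ell.\tag{2}$$
For the second bound, choose the $u$ in this set with the largest radius $r=r_\ell(u)$. The whole set then lies in $N_{2r}(u)$.

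For an assignment $x$, let $y_\ell(v,x)$ be the Gibbs expectation of the spin at $v$, given that the spins outside $B_\ell(v)$ agree with $x$. For $\ell\ge1$, put
$$z_\ell(v,x)=\max\big(|y_\ell(v,x)|,\,|y_{\ell-1}(v,x)|\big).$$
This depends on $x$ only through $\bar B_\ell(v)$.

**Lemma 3.3.** *Assume non-reconstruction. There are numbers $\zeta_\ell$, with $K^\ell\zeta_\ell\to0$ for every $K$, such that the following holds. For fixed $\ell\ge1$, in the planted model with $j\le M$ clauses,*
$$\frac1n\sum_vz_\ell(v,\sigma)\le\zeta_\ell$$
*with probability $1-o(1)$, uniformly in $j$.*

*Proof.* Pass to a subsequence along which $kj/n\to d'\le d$. By local convergence at two random vertices, the average of $|y_\ell(v,\sigma)|$ converges in probability to $\mathbb E|y_\ell(o,\sigma)|$ on the broadcast tree of degree $d'$.

Let $r=\lfloor\sqrt\ell\rfloor$. If $|N_{2r}(o)|\le2^\ell$, then $r_\ell(o)\ge r$, so $y_\ell$ is a conditional expectation of the depth-$r$ posterior mean. By Jensen's inequality and monotonicity in the degree,
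$$\mathbb E|y_\ell(o,\sigma)|\le e_\ell:=\sqrt{q_r}+\Pr\big[|N_{2r}(o)|>2^\ell\big],$$
with the right side evaluated at degree $d$.

Since $q_r\to0$, Lemma 3.1 gives $q_r\le Ce^{-c2^r}$ for some $c>0$. Applying Minkowski's inequality to each generation gives $\mathbb E|N_{2r}(o)|^p\le C_p^r$ for every $p\ge1$, so the second term is at most $C_p^{\sqrt\ell}2^{-p\ell}$. Both terms decay faster than every exponential in $\ell$. Take $\zeta_\ell=e_\ell+e_{\ell-1}+2^{-\ell^2}$. ∎

## 4 The Repair algorithm is smooth

### 4.1 The algorithm

Consider inserting clause $j$, with tuple $a=a_j$. All blocks are computed in $I_{j-1}$. Define
$$w_\ell(x)=\mathbb E_{\sigma\sim\mu_{I_{j-1}}}\big[\psi(J_j\circ\sigma_a)\ \big|\ \sigma=x\text{ outside }B_\ell(a)\big].$$
Then $w_0$ is the weight of the new clause, while $w_R$ is typically close to $1$. The algorithm moves from the weight $w_R$ to the weight $w_0$ one level at a time, changing the assignment as rarely as possible.

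> **Algorithm 1: Repair, with cap $R$.**
> 1. Draw $x\in\{\pm1\}^n$ uniformly.
> 2. For $j=1,\dots,M$, and for $\ell=R,R-1,\dots,1$:
>    - With probability $(w_\ell(x)-w_{\ell-1}(x))_+/w_\ell(x)$, level $\ell$ *fires*.
>    - If it fires, replace $x$ by an assignment $x'$ that agrees with it outside $B_\ell(a_j)$, drawn with probability proportional to $\mu_{I_{j-1}}(x')\,(w_{\ell-1}(x')-w_\ell(x'))_+$.
> 3. Return $x$.

The seed $\omega$ consists of the $n$ initial spins and, for each clause, two uniform variables per level. One decides whether the level fires, and the other selects the new values on the block. We view $\omega$ as $n+M$ independent coordinates with law $\pi$, and we use the same seed for all caps. For fixed $G$, write $F_R(J,\omega)$ for the output.

Level $\ell$ reads only spins and clauses inside $\bar B_\ell(a)$, and it writes only in $B_\ell(a)$. An insertion explores a neighborhood of expected size $O_R(1)$ and sums over $O_R(1)$ assignments. So the expected running time is $O_R(n)$.

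**Lemma 4.1.** *The insertion of clause $j$ maps the measure $w_R\,\mu_{I_{j-1}}$ to $w_0\,\mu_{I_{j-1}}$.*

*Proof.* Write $\mu=\mu_{I_{j-1}}$ and fix the spins outside $B_\ell(a)$. On the resulting set of assignments, $w_\ell$ is constant and equals the $\mu$-average of $w_{\ell-1}$. So $(w_\ell-w_{\ell-1})_+\mu$ and $(w_{\ell-1}-w_\ell)_+\mu$ have the same mass there. Applied to $w_\ell\mu$, level $\ell$ removes the former and adds the latter, which leaves $w_{\ell-1}\mu$. ∎

Call $a$ *$\ell$-separated* if the closures $\bar B_\ell(v)$, $v\in a$, are pairwise disjoint. By (2), a fresh tuple fails to be $\ell$-separated with probability $O_\ell(1/n)$, whatever $I_{j-1}$ is.

For an $\ell$-separated tuple, the spins of $a$ are independent given the spins outside $B_\ell(a)$. Hence $w_\ell(x)=\psi\big(J_j\circ(y_\ell(u,x))_{u\in a}\big)$. Every monomial of $\psi-1$ involves more than one variable. Therefore, for *any choice* of $v\in a$,
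$$|w_\ell(x)-1|+\Pr[\text{level }\ell\text{ fires from }x]\le C\sum_{u\in a,\ u\ne v}z_\ell(u,x).\tag{3}$$
The freedom to omit $v$ is what will keep errors from spreading.

### 4.2 The planted run

We compare the algorithm with a process that is exact but chooses its own literals. The *planted run with cap $L$* executes Algorithm 1 with cap $L$. Just before inserting clause $j$, it uses an extra uniform variable to draw $J_j$ with probability $2^{-k}w_L(X_{j-1})$. Here $X_{j-1}$ is the current state, and $w_L$ is computed with the candidate literals. These probabilities sum to one because $\psi$ has mean one.

Let $\Lambda=\sum_j\ln w_L(X_{j-1})$, with the $j$th term computed for clause $j$. This is the logarithm of an annealed importance weight [Nea01], and $|\Lambda|\le bM$.

**Lemma 4.2.** *Fix $G$. In the planted run, $(I_j,X_j)$ has the planted law for every $j$. The pair $(J,\omega)$ has density $e^\Lambda$ with respect to uniform literals and an independent seed. Consequently, for every $J$,*
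$$\pi_J(d\omega):=Z^{-1}e^{\Lambda(J,\omega)}\,\pi(d\omega)$$
*is a probability measure under which $F_L(J,\omega)\sim\mu_I$.*

*Proof.* Suppose $(J_1,\dots,J_{j-1},X_{j-1})$ has mass function $2^{-n-k(j-1)}\prod_{i<j}\psi(J_i\circ x_{a_i})$. Drawing $J_j$ multiplies it by $2^{-k}w_L(x)$. By Lemma 4.1, the insertion then replaces $w_L(x)$ by $\psi(J_j\circ x_{a_j})$. This proves the first claim by induction.

The density follows from the rule for drawing the literals. The marginal density of $J$ is $Z$ by the first claim, so $\pi_J$ is the law of $\omega$ given $J$. Finally, $X_M=F_L(J,\omega)$, and $X_M$ has law $\mu_I$ given $J$. ∎

### 4.3 Each input has bounded influence

For fixed $G$, an *input* is either an initial spin or the data attached to one clause. The latter consists of the clause's seed coordinate together with its literals or, in the planted run, the variable used to draw them.

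**Lemma 4.3.** *For every $L$ there are numbers $c_i=c_i(G)$ such that $\Gamma_L=\sum_ic_i^2$ satisfies $\mathbb E\Gamma_L\le K_Ln$ for a constant $K_L$, and the following hold.*

1. *Changing input $i$ affects only a set of at most $c_i$ vertices, simultaneously for all times and all caps $R\le L$.*
2. *This remains true if the literals are supplied by the planted run with cap $L$. In that case $\Lambda$ also changes by at most $c_i$.*

*Proof.* If input $i$ is a spin, mark its vertex. If it belongs to a clause $a$, mark $\bar B_L(a)$ when $a$ is inserted. Start a counter at $t=1$. Whenever the closure $\bar B_L(a_j)$ of a later clause contains a marked vertex, mark the whole closure and increase $t$ by one.

By induction, the two executions agree at all unmarked vertices, and any clause whose literals differ is entirely marked. Indeed, an insertion with an unmarked closure reads the same data in both executions. So we may take $c_i=(k2^L+b)t$, using the final value of $t$.

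At any time, at most $k2^Lt$ vertices are marked. By (2), the next clause increases $t$ with probability at most $k^24^Lt/n$. Since $(t+1)^2-t^2\le3t$, we get $\mathbb Et^2\le(1+3k^24^L/n)^M=O_L(1)$. ∎

Let $F_{R,T}$ be the *local* algorithm whose output at $v$ is obtained by running Algorithm 1 on only the clauses inside $N_T(v)$.

**Lemma 4.4.** *Resampling one clause changes $O_R(1)$ coordinates of $F_R$ in expectation. Also, $\mathbb E\,\mathrm{ham}(F_R,F_{R,T})=O_R(2^{-T/(5R)}n)$.*

*Proof.* For the first claim, repeat the marking argument with $L=R$. Call a later clause *exceptional* if, on arrival, it lies within distance $2R$ of either version of the resampled clause. The expected number of exceptional clauses is $O_R(1)$. For these and for the resampled clause, mark the closures from both executions. Every other clause has the same blocks in both executions. As before, these other insertions multiply the expected counter by at most $O_R(1)$.

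For the second claim, start with $h(v)=0$ for all $v$. When $a$ is inserted, reset $h$ on $\bar B_R(a)$ to one more than its maximum there. By (2), each insertion multiplies the expectation of $\sum_v2^{h(v)}$ by at most $1+2k^24^R/n$. Its final expectation is therefore $O_R(n)$.

Fix $v$ and compare the full run with the run inside $N_T(v)$. We claim that, at all times, they agree at every $u$ with $\mathrm{dist}_G(v,u)+5R(h(u)+1)\le T$. An insertion whose closure contains such a $u$ in either run has the same blocks in both, because these are determined within distance $3R+1$ of $u$. The vertices it reads lie within distance $2R+1$ of $u$, and their previous values of $h$ are smaller than the new $h(u)$. The claim follows by induction.

So the two outputs agree at $v$ unless $5R(h(v)+1)>T$. Markov's inequality completes the proof. ∎

## 5 The Repair algorithm samples in transport distance

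We assume non-reconstruction throughout this section.

### 5.1 Coupling the algorithm with the planted run

Let $X_j$ be the states of the planted run with cap $L$. Let $X'_j$ be the states of Algorithm 1 with cap $R\le L$, run with the same seed and with the literals that the planted run chose. The next proposition is the main step. Its point is that the bound does not depend on $L$.

**Proposition 5.1.** *There are numbers $\delta_R\to0$ such that for all $L\ge R$,*
$$\mathbb E\max_{j\le M}\mathrm{ham}(X_j,X'_j)\le(\delta_R+o(1))n .$$
*Moreover, $\mathbb E\,\mathrm{ham}(X_j,X_{j+1})\le C+o(1)$, uniformly in $j$.*

*Proof.* Let $D_j$ be the set where $X_j$ and $X'_j$ differ. Condition on the first $j$ insertions. The next tuple $a$ is uniform and independent of them.

By Lemmas 3.3 and 4.2, with probability $1-o(1)$ we have $\frac1n\sum_uz_\ell(u,X_j)\le\zeta_\ell$ for all $1\le\ell\le L$. With probability $1-o(1)$, the tuple $a$ is $L$-separated. An insertion changes at most $k2^L$ spins, so the failure of either event adds only $o(1)$ to the expectations below. We work on both events.

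Let $\lambda$ and $\lambda'$ be the highest levels that fire in the two runs, or $0$ if none fires. A state does not change before its first firing. So (3), evaluated at $X_j$ and at $X'_j$, bounds the probabilities that $\lambda=\ell$ and that $\lambda'=\ell$, whatever literals were drawn. In particular $\Pr[\lambda=\ell]\le C\zeta_\ell$. Since $\sum_\ell k2^\ell\zeta_\ell<\infty$, the second claim follows.

Suppose $\max(\lambda,\lambda')=\ell$. Only the at most $k2^\ell$ spins in $B_\ell(a)$ can change. If $\ell\le R$ and $\bar B_\ell(a)$ misses $D_j$, then the two runs read the same data at levels $\ell,\dots,1$ and make the same changes. New disagreements can therefore arise in only two ways.

*A level $\ell>R$ fires.* The expected number of disagreements created this way is at most $C\kappa_R$, where $\kappa_R=\sum_{\ell>R}2^\ell\zeta_\ell$.

*A level $\ell\le R$ fires near $D_j$.* Let $U_\ell$ be the set of vertices $v$ for which $\bar B_\ell(v)$ meets $D_j$. By (2), $|U_\ell|\le2^\ell|D_j|$. Outside $U_\ell$ we have $z_\ell(u,X'_j)=z_\ell(u,X_j)$, so
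$$\frac1n\sum_uz_\ell(u,X'_j)\le\zeta_\ell+\frac{2^\ell|D_j|}n .$$
In the present case some $v\in a$ lies in $U_\ell$. Apply (3) *omitting this $v$*. Any two positions of $a$ hold a uniform pair of distinct vertices, so this case has probability at most
$$C\cdot\frac{2^\ell|D_j|}n\Big(\zeta_\ell+\frac{2^\ell|D_j|}n\Big).$$

Combining the two cases, the conditional expectation of $|D_{j+1}|-|D_j|$ is at most
$$C\,\frac{|D_j|}n\sum_{\ell\le R}\Big(4^\ell\zeta_\ell+8^\ell\frac{|D_j|}n\Big)+C\kappa_R .$$
Let $\tau$ be the first time at which $|D_j|>8^{-R}n$. Before $\tau$, the sum is bounded by a constant that depends on neither $R$ nor $L$. Thus $u_j=\mathbb E|D_{\min(j,\tau)}|$ satisfies $u_0=0$ and
$$u_{j+1}\le(1+C/n)\,u_j+C\kappa_R+o(1).$$
It follows that $u_M\le(C\kappa_R+o(1))n$, and Markov's inequality gives $\Pr[\tau\le M]\le C8^R\kappa_R+o(1)$. Take $\delta_R=8^{-R}+C8^R\kappa_R$. This tends to zero because $\zeta_\ell$ decays faster than every exponential. ∎

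### 5.2 Removing the planting

The literals of the planted run are correlated with its seed. The correlation is weak when $L$ is large.

**Lemma 5.2.** *In the planted run, $\mathbb E\Lambda\le(C\zeta_L+o(1))n$. Under the null law, $\mathbb E\ln Z=o(n)$, and $\frac1n\ln Z\to0$ in probability.*

*Proof.* The first claim follows from $\ln w\le|w-1|$, (3) and Lemma 3.3.

The relative entropy of the planted law of $I$ with respect to the null law equals $\mathbb E_{\rm planted}\ln Z$. By Lemma 4.2 and data processing, it lies between $0$ and $\mathbb E\Lambda$. Since $L$ is arbitrary, it is $o(n)$. Now apply both parts of Lemma 2.1 to $\ln Z$, as a function of the independent clauses. ∎

Because Proposition 5.1 is uniform in $L$, we may fix $R$ first and then make the correlation too weak for the cap-$R$ algorithm to notice. Passing from small relative entropy to small transport distance is in the spirit of Ornstein's finitely determined processes [Orn74].

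**Proposition 5.3.** *Let $\alpha\in(0,1)$ and suppose $\delta_R<\alpha^2$. There is $c>0$ such that, for large $n$, the following holds with probability at least $1-5\alpha$ over the null instance $I$. Every $\nu$ with $\mathrm{KL}(\nu\|\mu_I)\le cn$ satisfies $W(\nu,\mathcal A_R(I))\le5\alpha$.*

*Proof.* Put $\eta=\alpha^3/K_R$. By Lemma 5.2, we can choose $L\ge R$ so that $\mathbb E\Lambda\le\alpha\eta n$ for large $n$. Let $Y=\mathrm{ham}(F_L,F_R)$.

The quantity $\mathbb E[\Lambda\mid G]$ is a relative entropy, so it is nonnegative. By Markov's inequality, with probability at least $1-4\alpha$ the hypergraph satisfies
$$\mathbb E[Y\mid G]\le\alpha n,\qquad\mathbb E[\Lambda\mid G]\le\eta n,\qquad\Gamma_R\le K_Rn/\alpha,\qquad\Gamma_L\le K_Ln/\alpha ,$$
where the expectations refer to the planted run. Fix such a $G$, and let
$$\mathcal B=\{Y>2\alpha n\}\cup\{\Lambda>2\eta n\}.$$
By Lemmas 2.1 and 4.3, $\mathcal B$ has probability at most $2e^{-3c_1n}$ in the planted run, for a constant $c_1\in(0,\eta]$.

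By Lemma 4.2, this probability is the average of $Z\,\pi_J(\mathcal B)$ over uniform $J$. So $Z\,\pi_J(\mathcal B)\le e^{-2c_1n}$ for all but an $o(1)$ fraction of $J$. By Lemma 5.2, $Z\ge e^{-c_1n}$ outside an event of null probability $o(1)$. Fix an instance for which both bounds hold. Then $\pi_J(\mathcal B)\le e^{-c_1n}$.

Now let $\mathrm{KL}(\nu\|\mu_I)\le cn$, and lift $\nu$ to a law on seeds:
$$\rho(d\omega)=\frac{\nu(F_L(J,\omega))}{\mu_I(F_L(J,\omega))}\,\pi_J(d\omega).$$
By Lemma 4.2, $F_L$ has law $\nu$ under $\rho$, and $\mathrm{KL}(\rho\|\pi_J)=\mathrm{KL}(\nu\|\mu_I)$. By (1), $\rho(\mathcal B)\le2c/c_1$ for large $n$. Since $Y\le n$ and $\Lambda\le bM$, a small enough $c\le\eta$ gives
$$\mathbb E_\rho Y\le3\alpha n,\qquad\mathbb E_\rho\Lambda\le3\eta n .$$
Hence
$$\mathrm{KL}(\rho\|\pi)=\mathrm{KL}(\rho\|\pi_J)+\mathbb E_\rho\Lambda-\ln Z\le5\eta n .$$

Let $f$ be $1$-Lipschitz for the Hamming distance. With $J$ fixed, $f(F_R)$ has bounded differences in $\omega$, with sum of squares at most $\Gamma_R$. Lemma 2.1 gives
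$$|\mathbb E_\nu f-\mathbb E_\pi f(F_R)|\le\mathbb E_\rho Y+|\mathbb E_\rho f(F_R)-\mathbb E_\pi f(F_R)|\le3\alpha n+\sqrt{\frac{K_Rn}{\alpha}\cdot\frac{5\eta n}2}\le5\alpha n .$$
Under $\pi$, the law of $F_R$ is $\mathcal A_R(I)$. Kantorovich duality finishes the proof. ∎

*Proof of Theorem 1.3.* Taking $\nu=\mu_I$ gives $\limsup_n\mathbb E\,W(\mathcal A_R(I),\mu_I)\le10\alpha$ whenever $\delta_R<\alpha^2$. The running time was bounded in Section 4.1, and the effect of one clause in Lemma 4.4. For $I^s$, resample the chosen clauses one at a time. ∎

*Proof of Theorem 1.4.* We may assume $\varepsilon\le1$. Apply Proposition 5.3 with $\alpha=\varepsilon/10$. Call $I$ *good* if the set $\{\nu:\mathrm{KL}(\nu\|\mu_I)\le cn\}$ has $W$-diameter at most $\varepsilon$. Good instances have probability at least $1/2$.

Apply Lemma 2.1 to the number of clauses that must be changed to make $I$ good. With probability $1-e^{-\Omega(n)}$, the instance $I$ differs from some good $I^*$ in at most $cn/(4b)$ clauses. Then $|\ln(\mu_I/\mu_{I^*})|\le cn/2$ everywhere.

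If $\mathrm{KL}(\nu\|\mu_I)\le cn/2$, then both $\nu$ and $\mu_I$ have relative entropy at most $cn$ with respect to $\mu_{I^*}$. So $W(\nu,\mu_I)\le\varepsilon$. ∎

### 5.3 The limit on the infinite tree

For $s\in(0,1)$, put $M_s=\lfloor(1-s)dn/k\rfloor$.

**Lemma 5.4.** *Run Algorithm 1 on a null instance with an independent seed, and let $X'_j$ be its states with cap $R$. For $R'\ge R$,*
$$\mathbb E\,\mathrm{ham}(F_R,F_{R'})\le(\delta_R+\delta_{R'}+o(1))n,\qquad\mathbb E\,\mathrm{ham}(X'_{M_s},X'_M)\le(Cs+2\delta_R+o(1))n .$$

*Proof.* If $(J,\omega)$ comes from a planted run with cap $L\ge R'$, both bounds follow from Proposition 5.1 and the triangle inequality.

Given $G$, both distances are functions of $(J,\omega)$ with bounded differences, with sum of squares at most $\Gamma_{R'}$. By Lemmas 2.1 and 4.2 and the Cauchy–Schwarz inequality, passing to the null law changes their expectations by at most $\sqrt{K_{R'}n\,\mathbb E\Lambda/2}$. Since $L$ is arbitrary, Lemma 5.2 completes the proof. ∎

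*Proof of Corollary 1.7.* Order the vertices and clauses by i.i.d. labels. By exchangeability, this changes none of our estimates. Use Lemma 4.4 to choose $T=T(R)$ with $\mathbb E\,\mathrm{ham}(F_R,F_{R,T})\le n/R$. The local rule $F_{R,T}$ defines an equivariant function $f_R$ on the labeled tree.

By local convergence and Lemma 5.4,
$$\Pr[f_R(o)\ne f_{R'}(o)]\le\delta_R+\delta_{R'}+1/R+1/R' .$$
So a subsequence converges almost surely at the root. By unimodularity it converges at every vertex, and its limit $f$ is equivariant.

By Theorem 1.3, $F_{R,T}$ can be coupled with $x\sim\mu_I$ so that the expected density of disagreements tends to zero as $R\to\infty$. Neighborhood sizes have bounded second moments, so the probability of a disagreement in a random neighborhood of fixed radius also tends to zero. By Lemmas 2.2 and 5.2, $(I,x)$ converges locally to the broadcast tree. Hence $f$ has the broadcast law. ∎

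## 6 The reconstruction threshold is sharp

### 6.1 The response to random noise

*Proof of Theorem 1.5.* **Part 1.** By symmetry and the triangle inequality, it suffices to compare $I$ with the clauses it shares with $I^s$. After reordering, these are the first $M_s+o(n)$ clauses of $I$, with high probability.

Non-reconstruction holds at degree $(1-s)d$. By Theorem 1.4, we may therefore replace the shared clauses by $I_{M_s}$ at a cost of $o(1)$. The second bound of Lemma 5.4 couples $\mathcal A_R(I_{M_s})$ and $\mathcal A_R(I)$ within distance $Cs+2\delta_R+o(1)$. Apply Theorem 1.3 to both instances and let $R\to\infty$.

**Part 2.** Given $I$ and $I^s$, couple $x\sim\mu_I$ and $x'\sim\mu_{I^s}$ optimally. For a clause $(a,J_a)$ of $I^s$ and $r\ge1$, define
$$g_{a,r}(x)=\mathbb E\big[\psi(J_a\circ\sigma_a)\ \big|\ \sigma=x\text{ at distance}\ge r\text{ from }a\big]-1 ,$$
where $\sigma$ follows the Gibbs measure of $I^s$ with this clause removed. The function $g_{a,r}$ depends on $x$ only through the sphere of radius $r$ around $a$. Its average over $J_a$ is zero.

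Suppose $a$ is a resampled clause. Its literals are independent of $x$ and of the rest of $I^s$, so $\mathbb Eg_{a,r}(x)=0$.

The set of resampled indices is independent of $(I^s,x')$. By Lemma 2.2, $\mathbb Eg_{a,r}(x')$ therefore converges to its planted value. In the planted model, given the other clauses and the spins at distance at least $r$, the literals $J_a$ have probability $2^{-k}(1+g_{a,r})$. By Parseval's identity and local convergence,
$$\mathbb Eg_{a,r}(x')\to\sum_{S\ne\emptyset}\hat\psi(S)^2q_r^{|S|}\ge\gamma .$$
Here $\gamma>0$ does not depend on $r$, because $q_r$ decreases to a positive limit.

It follows that, with probability at least $\gamma/\max\psi-o(1)$, the radius-$r$ sphere around $a$ contains a disagreement between $x$ and $x'$. Fix $m$. In expectation, only $O_m(s^2n)$ resampled clauses have another resampled clause within distance $2m$. The spheres of radii $1,\dots,m$ around the remaining ones are all disjoint. Hence
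$$\mathbb E\,\mathrm{ham}(x,x')\ge\frac{\gamma}{\max\psi}\,m\,sM-O_m(s^2n)-o(n).$$
Divide by $sn$, and let $n\to\infty$, then $s\to0$, then $m\to\infty$.

**The $k$-spin model at $\beta_{\rm rec}$.** Each $q_r$ is continuous in $\beta$. If $q_r\to0$ at $\beta_{\rm rec}$, then some $r$ would satisfy $2dq_r<1/2$ at a slightly larger $\beta$. Lemma 3.1 would then give non-reconstruction above $\beta_{\rm rec}$, a contradiction. So reconstruction holds at $\beta_{\rm rec}$.

Finally, $\frac1n\mathbb E\ln Z$ is Lipschitz in $\beta$, uniformly in $n$. By Lemma 5.2 it tends to zero for every $\beta<\beta_{\rm rec}$, and hence also at $\beta_{\rm rec}$. ∎

### 6.2 The threshold for large $k$

*Proof of Corollary 1.6.* We verify non-reconstruction. At depth one, the posterior mean of the root is $\tanh h$, where $h=\beta(P_+-P_-)$. Given $\sigma_o=1$, the variables $P_\pm$ are independent Poisson with means $d(1\pm\theta)/2$.

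Let $\mathbb E_0$ refer to independent Poisson variables $P_\pm$ that both have mean $\frac d2\operatorname{sech}\beta$. Since $1\pm\theta=e^{\pm\beta}\operatorname{sech}\beta$, the first law has density $e^{h-d(1-\operatorname{sech}\beta)}$ with respect to the second. By the symmetry of $h$ under $\mathbb E_0$,
$$1-q_1=\mathbb E\operatorname{sech}^2h=e^{-d(1-\operatorname{sech}\beta)}\,\mathbb E_0\operatorname{sech}h\ge e^{-d\beta^2/2-\beta\sqrt d}.$$
The last step uses $\operatorname{sech}h\ge e^{-|h|}$, Jensen's inequality, and $\mathbb E_0h^2\le d\beta^2$.

For $\beta\le(1-\varepsilon)\sqrt{2\ln k/d}$ and large $k$, this gives $1-q_1\ge k^{-1+\varepsilon/2}$. Lemma 3.1 gives $q_{r+1}\le4(\ln k)\,q_r^{k-1}$. Hence $q_2\le1/2$, and $q_{r+1}\le q_r/2$ for $r\ge2$.

Now apply Theorem 1.3 with $R=R(n)\to\infty$ slowly enough that the $O_R(1)$ factors are $n^{o(1)}$ and the error tends to zero. ∎
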